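# A short convergence proof for inexact block coordinate descent in multi-hop D2D networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint routing and resource allocation in device-to-device (D2D) networks can be approached by block coordinate descent (BCD). Hu, Gondzio and Kou state that inexact BCD converges to an ε-neighborhood of a stationary point of a smoothed delay-energy cost, and they sketch a proof by appeal to general BCD theory. We make the statement precise and give a short, complete proof. The key observation is that the cost, rounded up to a generic grid, never increases along the iterates. The proof allows persistent errors and links with zero rate. It uses no Lipschitz constants, duality or convexity of the subproblems. Its only non-elementary ingredient is the classical Morse–Sard theorem, and an explicit bound for the algorithm's output does not need even that. Two small networks show that two stronger readings of the original statement are false.

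## 1. Introduction

In a multi-hop D2D network, the best routes depend on the link rates, while the best allocation of bandwidth and power depends on the routes. Hu, Gondzio and Kou [1] optimize these two blocks alternately, each to finite accuracy. Their main result [1, Theorem 6] asserts convergence to an ε-neighborhood of a stationary point of the Log-Sum-Exp (LSE) smoothed cost. It is supported by a proof sketch that refers to the survey [2] for the theory of inexact BCD on smooth functions.

A complete proof has to address three difficulties.

- The errors do not vanish, so the cost may increase infinitely often. Reaching a neighborhood of a stationary point does not imply staying there.
- Unused links receive zero rate. At such points even the smoothed cost can be discontinuous.
- The routing step minimizes the smoothed cost, whereas the resource step minimizes the unsmoothed one.

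We handle these by measuring stationarity with the *block gap*, the largest decrease obtainable by changing a single block. This leads to the following results.

- **Convergence.** For every ε > 0, if the errors are small enough, all but finitely many iterates lie within distance ε of a stationary point.
- **An explicit bound.** For arbitrary inner accuracy and smoothing parameter, the block gap of the output is asymptotically at most four times the sum of the truncation and smoothing errors.
- **Scope of the statement.** Theorem 6 of [1] does not specify ε or the center of the neighborhood. Following its proof sketch, we count the smoothing gap as an error, and we let the center depend on the iterate. We prove that neither convention can be dropped.

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the iteration. Section 5 contains the entire convergence proof. Section 6 presents the counterexamples, and Section 7 concludes.

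## 2. Related works

### 2.1. Exact and inexact BCD

Grippo and Sciandrone [3] proved that limit points of exact two-block minimization are stationary for continuously differentiable objectives. Tseng [4] treated nondifferentiable objectives by passing through coordinatewise minima, as we also do. Kwon and Lyu [5] allowed inexact steps, assuming summable errors, blockwise Lipschitz gradients and a proximal term. The block gap is the usual measure of approximate equilibrium in a game with a common payoff; see Candogan et al. [6] for related dynamics in finite games. These results do not cover a discontinuous cost with persistent errors.

### 2.2. Descent methods with persistent errors

Solodov and Zavriev [7] showed that perturbed gradient-type methods are attracted to approximately stationary sets. The conclusions closest to ours are those of Josz and Lai [8], for constant-step methods including coordinate descent, and of Bolte et al. [9], for biased subgradient methods. Both assume a locally Lipschitz objective, compare the iterates with continuous-time trajectories, and use the Kurdyka–Łojasiewicz inequality.

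The use of noncritical levels as barriers is well established; see [10, Proposition 3.27], [11] and [9, Lemma 4]. The face-by-face treatment of a polytope appears, for example, in the analysis of potential games in [12, Section 3.3]. We borrow both ideas. For block minimization, the barrier property follows directly from semicontinuity, so trajectories and gradient inequalities are unnecessary.

## 3. System model and problem formulation

We use the model of [1]. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $x\in X$, $z=(l,p)\in Z$ | Routing; bandwidth and power |
| $w=(x,z)\in W=X\times Z$ | Joint variable |
| $J$, $f$ | Original and smoothed costs ($\mathcal J$, $\tilde{\mathcal J}$ in [1]) |
| $\Psi$ | Best cost obtainable by changing one block |
| $G$, $S$ | Block gap and its zero set |
| $\sigma$, $\delta$ | Smoothing gap and total error per step |

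### 3.1. Network and resource model

Let $(\mathcal V,\mathcal E)$ be a finite directed graph with incidence matrix $A$. Each commodity $k\in\mathcal K$ has a demand $M^k>0$ and a source-destination vector $b^k$. Given positive budgets $B$ and $P_i^{\max}$, define

$$X=\{x\in[0,1]^{\mathcal K\times\mathcal E}: Ax^k=b^k\text{ for all }k\},$$

$$Z=\Big\{(l,p)\ge0:\ \sum_{a\in\mathcal E}l_a\le B,\ \ \sum_{a\text{ leaving }i}p_a\le P_i^{\max}\text{ for all }i\Big\}.$$

We assume $X\neq\emptyset$, so $W=X\times Z$ is a nonempty compact polytope. Link $a$ has gain-to-noise ratio $g_a=h_a/N_0>0$ and rate

$$r_a=l_a\log_2(1+g_ap_a/l_a),$$

with $r_a=0$ when $l_a=0$. The rate is continuous on $Z$, and it is positive exactly when $l_ap_a>0$.

### 3.2. Problem formulation

The commodity delays and the total energy are

$$T_k=\sum_a\frac{M^kx_a^k}{r_a},\qquad E=\sum_{k,a}\frac{p_aM^kx_a^k}{r_a}.$$

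Fix $\mu>0$ and $\alpha\in(0,1]$; the analysis in [1] takes $0<\alpha<1$. The two costs are

$$J=\alpha\max_kT_k+(1-\alpha)E,\qquad f=\frac{\alpha}{\mu}\ln\sum_ke^{\mu T_k}+(1-\alpha)E.$$

A term with $x_a^k=0$ counts as zero. Both costs are $+\infty$ if a link of zero rate carries flow. A sum of $|\mathcal K|$ positive numbers lies between its largest term and $|\mathcal K|$ times that term, so

$$0\le J\le f\le J+\sigma,\qquad \sigma=\frac{\alpha\ln|\mathcal K|}{\mu}.\tag{1}$$

A point $\bar w\in W$ of finite cost is **stationary** if

$$f(w)\ge f(\bar w)-o(\|w-\bar w\|)\qquad\text{as }w\to\bar w\text{ in }W.\tag{2}$$

This is Fréchet stationarity. Where $f$ is differentiable, it is the usual condition $\nabla f(\bar w)^{\mathsf T}(w-\bar w)\ge0$ for all $w\in W$.

## 4. Inexact BCD framework

Denote the optimal values of the two subproblems by

$$U(z)=\inf_{x\in X}f(x,z),\qquad V(x)=\inf_{z\in Z}f(x,z).$$

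A **$\delta$-inexact run** consists of iterates $w_n=(x_n,z_n)\in W$, $n\ge0$, and outputs $\hat w_N\in\{w_1,\dots,w_N\}$, $N\ge1$, that satisfy three conditions.

**Phase 1: routing.**
$$f(x_{n+1},z_n)\le U(z_n)+\delta.\tag{3}$$

**Phase 2: resource allocation.**
$$f(x_{n+1},z_{n+1})\le V(x_{n+1})+\delta.\tag{4}$$

**Output.**
$$f(\hat w_N)\le\min_{1\le n\le N}f(w_n)+\delta.\tag{5}$$

This definition covers Algorithm 4 of [1], continued indefinitely. The premise of [1, Theorem 6] is that the inner solvers return feasible points that are optimal up to some accuracy $\delta_{\rm in}$. The routing solver minimizes $f$, the resource solver minimizes $J$, and the "pocket mechanism" outputs the iterate with the least $J$. By (1), conditions (3)–(5) then hold with

$$\delta=\delta_{\rm in}+\sigma.\tag{6}$$

If the resource solver and the pocket use $f$ instead, they hold with $\delta=\delta_{\rm in}$. We use no other property of the solvers or of the initial point.

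## 5. Theoretical analysis and convergence guarantees

Define

$$\Psi(x,z)=\min\{U(z),V(x)\},\qquad G=f-\Psi\ge0,\qquad S=\{w\in W:G(w)=0\}.$$

Thus $G$ is the block gap, and $S$ is the set of points at which neither block can be improved.

### 5.1. Properties of the block gap

**Lemma 1 (Semicontinuity).** *The cost $f$ is lower semicontinuous, and $\Psi$ is bounded and upper semicontinuous. Hence $G$ is lower semicontinuous, and $S$ is compact and nonempty.*

*Proof.* Replacing every $r_a$ by $r_a+\tau$ gives continuous functions that increase to $f$ as $\tau\downarrow0$. So $f$ is lower semicontinuous.

For fixed $x$, the map $f(x,\cdot):Z\to[0,\infty]$ is continuous, because some delay tends to infinity whenever the rate of a used link tends to zero. Therefore $U$, an infimum of continuous functions, is upper semicontinuous. The same continuity lets us restrict the infimum defining $V$ to the dense set of $z$ with all coordinates positive. For each such $z$, the function $f(\cdot,z)$ is finite and continuous on $X$. So $V$ is bounded and upper semicontinuous, and the same follows for $\Psi$.

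Finally, $S=\{G\le0\}$ is closed and contains a global minimizer of $f$. ∎

**Lemma 2 (Stationarity).** *Every point of $S$ is stationary.*

*Proof.* Let $\bar w=(\bar x,\bar z)\in S$, and let $D$ be the set of links with zero rate at $\bar z$. The cost is finite, so $\bar x$ has no flow on $D$. For $R>0$, define $f_R$ by replacing $1/r_a$ with $R$ in the delays and deleting the energy terms, for all $a\in D$. Then $f_R$ is smooth near $\bar w$. At nearby feasible points $f_R\le f$, with equality if there is no flow on $D$.

Optimality in each block now gives

$$\nabla_zf_R(\bar w)^{\mathsf T}(z-\bar z)\ge0,\qquad \nabla_xf_R(\bar w)^{\mathsf T}(x-\bar x)\ge0\tag{7}$$

for all $z\in Z$ and all $x\in X$ with no flow on $D$. For any other $x\in X$, the second expression is affine in $R$ with slope $\alpha\sum_k\beta_kM^k\sum_{a\in D}x_a^k>0$, where $\beta_k=e^{\mu T_k}/\sum_je^{\mu T_j}$ is evaluated at $\bar w$. Hence, for large $R$, it is nonnegative at each of the finitely many vertices of $X$, and so on all of $X$. Adding the two inequalities in (7) and using $f\ge f_R$ yields (2). ∎

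The next lemma uses the Morse–Sard theorem [13]: *the critical values of a real $C^\infty$ function on an open subset of $\mathbb R^d$ form a set of Lebesgue measure zero.*

**Lemma 3 (Stationary values).** *The set $f(S)$ has measure zero.*

*Proof.* The polytope $W$ is the union of the relative interiors of its finitely many faces. On each of these, the set of zero coordinates is fixed, so $f$ is either $C^\infty$ or identically $+\infty$. By (2), a point of $S$ is a critical point of $f$ restricted to the relative interior that contains it. Apply the Morse–Sard theorem to each face of positive dimension. The vertices contribute finitely many further values. ∎

### 5.2. Convergence of the overall BCD framework

**Theorem 1 (Convergence of inexact BCD).**

*(i) For every $\delta\ge0$, every $\delta$-inexact run satisfies*

$$\frac1N\sum_{n=1}^NG(w_n)\le3\delta+\frac{f(w_1)}{N},\qquad \limsup_{N\to\infty}G(\hat w_N)\le4\delta.$$

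*(ii) For every $\varepsilon>0$ there is $\delta_0>0$, depending only on $\varepsilon$, $f$ and $W$, with the following property. In every $\delta$-inexact run with $\delta\le\delta_0$, and for all sufficiently large $n$, each of $w_n$ and $\hat w_n$ lies within distance $\varepsilon$ of a stationary point of $f$.*

*Proof.* **1) One iteration.** Let $n\ge1$. By (4) and (3),

$$f(w_{n+1})\le f(x_{n+1},z_n)+\delta\le U(z_n)+2\delta.$$

By (4) at the previous iteration, $U(z_n)\le f(w_n)\le V(x_n)+\delta<\infty$. Hence $U(z_n)\le\Psi(w_n)+\delta$, and

$$f(w_{n+1})\le\Psi(w_n)+3\delta=f(w_n)-G(w_n)+3\delta.\tag{8}$$

Summing (8) gives the first bound in (i). Applying (8) at the index of $\hat w_N$ and using (5) gives

$$G(\hat w_N)\le\min_{1\le n\le N}f(w_n)-\inf_{n\ge1}f(w_n)+4\delta.$$

The right side tends to $4\delta$, which proves (i).

**2) Choice of a grid.** On the compact set $\{w\in W:\operatorname{dist}(w,S)\ge\varepsilon\}$, the function $G$ is positive and lower semicontinuous. So there is $\eta>0$ such that

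$$G(w)<2\eta\ \Longrightarrow\ \operatorname{dist}(w,S)<\varepsilon.\tag{9}$$

By Lemma 3, we can pick a real number $t\notin f(S)+\eta\mathbb Z$. The grid $C=t+\eta\mathbb Z$ then avoids $f(S)$.

Let $c\in C$. On the compact set $\{f\le c\}$ we have $\Psi<c$, since $c\le\Psi(w)\le f(w)\le c$ would put $c$ in $f(S)$. If this set is nonempty, $\Psi$ attains its maximum on it, so $\Psi$ stays below $c$ by a positive margin. The set is empty for $c<0$, and the margin is at least $\eta$ for $c\ge\sup\Psi+\eta$. Only finitely many grid points remain, so there is $\kappa\in(0,\eta]$ such that

$$c\in C,\ \ f(w)\le c\ \Longrightarrow\ \Psi(w)\le c-\kappa.\tag{10}$$

Set $\delta_0=\kappa/3$.

**3) The rounded cost never increases.** Suppose $\delta\le\delta_0$, and let $c_n$ be the least point of $C$ with $c_n\ge f(w_n)$. By (8) and (10), $f(w_{n+1})\le c_n$, so $c_{n+1}\le c_n$. If $G(w_n)\ge2\eta$, then (8) gives $f(w_{n+1})\le c_n-\eta$, so $c_{n+1}\le c_n-\eta$. Since every $c_n$ is nonnegative, this happens at most $c_1/\eta$ times.

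Thus $G(w_n)<2\eta$ for all large $n$. The same holds for $\hat w_n$ by (i), because $4\delta<2\eta$. Now (9) and Lemma 2 give (ii). ∎

**Remark 1 (Explicit guarantee).** By (6), the output of Algorithm 4 of [1] satisfies

$$\limsup_{N\to\infty}G(\hat w_N)\le4\Big(\delta_{\rm in}+\frac{\alpha\ln|\mathcal K|}{\mu}\Big)$$

for every $\mu$ and $\delta_{\rm in}$. By Lemma 1, every limit point of the outputs obeys the same bound.

**Remark 2 (A fixed center).** Suppose the pocket is updated only when the cost improves by more than a fixed $\tau>0$. This leaves the iterates unchanged and adds at most $\tau$ to $\delta$. Since the cost is nonnegative, the output changes only finitely often. Under the hypothesis of (ii), it therefore converges to a single point within $\varepsilon$ of one fixed stationary point.

## 6. Case studies: limits of the convergence statement

The threshold $\delta_0$ depends on $f$, and hence on $\mu$. One might hope that the conclusion of Theorem 1(ii) always holds for Algorithm 4 of [1] once $\mu$ is large and $\delta_{\rm in}$ is small. It does not.

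**Proposition 1 (The smoothing error cannot be ignored).** *There are a network, a point $w^0=(x^0,z^0)$ and a number $\varepsilon_0>0$ such that, for every $\mu>0$:*

- *$x^0$ minimizes $f(\cdot,z^0)$ and $z^0$ minimizes $J(x^0,\cdot)$;*
- *no stationary point of $f$ lies within distance $\varepsilon_0$ of $w^0$.*

*Proof.* See Appendix A.2. ∎

The constant sequence $w^0$ is thus a run of that algorithm with exact inner solves. Its block gap tends to zero as $\mu\to\infty$, by Remark 1, but its distance from the stationary points does not. If $f$ is used throughout, then $\delta=\delta_{\rm in}$, and Theorem 1(ii) gives any prescribed $\varepsilon$ at any $\mu$.

The second example concerns the center of the neighborhood.

**Proposition 2 (The iterates need not have a fixed center).** *There is a $0$-inexact run whose iterates alternate between two stationary points at distance $\sqrt8$. Its resource steps are also exact for $J$.*

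*Proof.* See Appendix A.3. ∎

So no assumption on the accuracy of the block solutions alone can confine the iterates to a small ball around one fixed point.

## 7. Conclusion

The convergence of inexact BCD for this model rests on the single inequality (8). It bounds the block gap of the output directly. After the cost is rounded to a grid that avoids $f(S)$, it also shows that only finitely many iterates lie far from stationarity. The two examples explain why the statement must count the smoothing error and allow the nearby stationary point to vary.

## Appendix A. Proofs for the case studies

### A.1. An optimal resource allocation

Both examples use $\alpha=1/2$, $B=1$, $P_i^{\max}=2$ and $M^k=d_k/\ln2$. In both, the routing $x^0$ sends each commodity along one path, and each link $a$ carries exactly one commodity $k(a)$. Put

$$\lambda_a=\frac{d_{k(a)}}{g_a},\qquad \nu_a=\ln\Big(1+\frac{g_ap_a}{l_a}\Big),\qquad \phi(\nu)=\frac{e^\nu-1}{\nu}.$$

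Under $x^0$, link $a$ contributes delay $d_{k(a)}/(l_a\nu_a)$ and energy $\lambda_a\phi(\nu_a)$. Define $z^0$ by $l_a=\lambda_a$ and $p_a=(e-1)\lambda_a/g_a$. At $z^0$ we have $\nu_a=1$, and link $a$ contributes delay $g_a$.

In each example, $\sum_a\lambda_a=1$, the power constraints are slack at $z^0$, and all $T_k(x^0,z^0)$ equal $1$. There is also a probability vector $\theta$ with $\theta_{k(a)}d_{k(a)}=\lambda_a^2$ for every link. Consequently, at $(x^0,z)$ for any $z\in Z$ of finite cost,

$$
\begin{aligned}
\sum_k\theta_kT_k+E
&\ge\sum_a\Big(\frac{\lambda_a^2}{l_a\nu_a}+l_a+\lambda_a\phi(\nu_a)\Big)-1\\
&\ge\sum_a\lambda_a\big(2\nu_a^{-1/2}+\phi(\nu_a)\big)-1\ \ge\ e.
\end{aligned}\tag{11}
$$

The first step uses $\sum_al_a\le1$, and the second is the arithmetic-geometric mean inequality. The third holds because $2\nu^{-1/2}+\phi(\nu)$ is convex with derivative zero at $\nu=1$, where its value is $e+1$.

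All three steps are equalities at $z^0$. Since $\max_kT_k\ge\sum_k\theta_kT_k$, again with equality at $z^0$, the allocation $z^0$ minimizes $J(x^0,\cdot)$.

### A.2. Proof of Proposition 1

Take the links $su,ut,sv,vt$ and a separate link $s't'$. Set $g_{su}=g_{ut}=1/2$, and set $g_a=1$ on the other links. The commodities are as follows.

| $k$ | Path in $x^0$ | $d_k$ | $\lambda_a$ on each link of the path | $\theta_k$ |
|---|---|---|---|---|
| 1 | $s\to u\to t$ | 0.02 | 0.04 | 0.08 |
| 2 | $s\to v$ | 0.03 | 0.03 | 0.03 |
| 3 | $v\to t$ | 0.03 | 0.03 | 0.03 |
| 4 | $s'\to t'$ | 0.86 | 0.86 | 0.86 |

The conditions of A.1 hold, so $z^0$ minimizes $J(x^0,\cdot)$.

**1) Optimality of the routing.** The only free routing variable is the fraction $\xi\in[0,1]$ of commodity 1 sent through $v$. At $z^0$,

$$T_1=1+\xi/3,\qquad T_2=T_3=T_4=1,\qquad \partial_\xi E=-0.04(e-1).$$

With the LSE weights $\beta_k=e^{\mu T_k}/\sum_je^{\mu T_j}$, this gives

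$$2\,\partial_\xi f=\beta_1/3-0.04(e-1).\tag{12}$$

Here $\beta_1\ge1/4$ and $0.04(e-1)<0.07<1/12$. So (12) is positive, and $\xi=0$ is optimal for every $\mu$.

**2) Distance from stationarity.** Suppose no $\varepsilon_0$ exists. Then there are parameters $\mu_j>0$ and corresponding stationary points $w^j\to w^0$. Near $w^0$, the functions $T_k$ and $E$ are smooth and independent of $\mu$, and

$$2\nabla f=\sum_k\beta_k\nabla T_k+\nabla E.$$

Pass to a subsequence along which the weights at $w^j$ converge to some $\beta^*$.

For large $j$, the power $p_{su}$ can vary in both directions and $\xi$ can increase. Stationarity therefore gives $\partial f/\partial p_{su}=0$ and $\partial_\xi f\ge0$ at $w^j$. Written in terms of $\nu_{su}$ at fixed $l_{su}$, the first condition tends to

$$-\beta_1^*/2+0.04\,\phi'(1)=0.$$

Since $\phi'(1)=1$, we get $\beta_1^*=0.08$. By (12), the second condition tends to $0.08/3-0.04(e-1)\ge0$, which is false. ∎

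### A.3. Proof of Proposition 2

Take only the links $su,ut,sv,vt$, all with $g_a=1/2$, and two commodities from $s$ to $t$ with $d_1=d_2=1/8$. Let $x^0$ send the first through $u$ and the second through $v$. Let $x^1$ exchange their paths.

The conditions of A.1 hold for both routings, with $\lambda_a=1/4$, $\theta=(1/2,1/2)$ and the same $z^0$. So $z^0$ minimizes $J$ for both. It also minimizes $f$ for both, by (11) and the inequality

$$\frac1\mu\ln\big(e^{\mu T_1}+e^{\mu T_2}\big)\ge\frac{T_1+T_2}{2}+\frac{\ln2}{\mu},$$

which is an equality when $T_1=T_2$.

At $z^0$ all four links have the same rate and power, so $f(\cdot,z^0)$ is constant on $X$. Hence $(x^0,z^0)$ and $(x^1,z^0)$ lie in $S$ and are stationary by Lemma 2. Alternating between them is a $0$-inexact run. The two points differ by $1$ in each of eight coordinates, so their distance is $\sqrt8$. ∎

## References

[1] K.-X. Hu, J. Gondzio, C. Kou, Block coordinate descent for joint delay-energy optimization in multi-hop D2D networks, arXiv:2606.08544 (2026).

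[2] S. J. Wright, Coordinate descent algorithms, Math. Program. 151 (2015) 3–34.

[3] L. Grippo, M. Sciandrone, On the convergence of the block nonlinear Gauss–Seidel method under convex constraints, Oper. Res. Lett. 26 (2000) 127–136.

[4] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, J. Optim. Theory Appl. 109 (2001) 475–494.

[5] D. Kwon, H. Lyu, Complexity of block coordinate descent with proximal regularization and applications to Wasserstein CP-dictionary learning, ICML 2023, arXiv:2306.02420.

[6] O. Candogan, A. Ozdaglar, P. A. Parrilo, Dynamics in near-potential games, arXiv:1107.4386 (2011).

[7] M. V. Solodov, S. K. Zavriev, Error stability properties of generalized gradient-type algorithms, J. Optim. Theory Appl. 98 (1998) 663–680.

[8] C. Josz, L. Lai, Global stability of first-order methods for coercive tame functions, arXiv:2308.00899 (2023).

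[9] J. Bolte, T. Le, É. Moulines, E. Pauwels, Inexact subgradient methods for semialgebraic functions, arXiv:2404.19517v1 (2024).

[10] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (2005) 328–348.

[11] G. Fort, É. Moulines, Convergence of the Monte Carlo expectation maximization for curved exponential families, Ann. Statist. 31 (2003) 1220–1259.

[12] M. Faure, G. Roth, Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor, arXiv:0905.1858 (2009).

[13] A. P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939) 62–70.
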